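# On the Critical Smoothing Factor of the Minimum Error Entropy Criterion with Vector Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a fixed Gaussian Parzen window, minimum error entropy learning asymptotically minimizes the entropy of the error plus independent Gaussian noise. The conditional mean is known to be optimal for isotropic unimodal noise, but for vector outputs symmetry and unimodality do not suffice. We determine how much smoothing guarantees its optimality. Let the noise be conditionally Gaussian, with an input-dependent covariance at most $\sigma^2I$. Under Shannon entropy, the conditional mean is optimal for all such models, in all output dimensions, if and only if the smoothing factor is at least $\sigma$. For Rényi entropy of order $\alpha>1$, the exact threshold is $\sigma\sqrt{\lceil\alpha\rceil/\alpha-1}$. For positive smoothing at or above the threshold, the criterion increases strictly along every nonconstant square-integrable direction from the conditional mean, so it has no spurious stationary points. This extends to symmetric strongly log-concave noise. Below the threshold, there are models in which the conditional mean is not even a local minimizer. The main tool is a new entropy inequality for mixtures. It shows in particular that aligning the means minimizes the Shannon entropy of a Gaussian mixture with covariances between $\Sigma_0\succ0$ and $2\Sigma_0$. The constant 2 is the best one valid in all dimensions.

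**Keywords:** minimum error entropy criterion; smoothing factor; entropy of mixtures; Rényi entropy; optimal transport

**MSC Codes:** 62B10; 94A17

## 1. Introduction

Entropy has served as a measure of estimation error for more than fifty years [1,2], and it is a basic cost function of information theoretic learning [3,4]. In supervised learning, a mapping $g$ is adjusted so that $g(X)$ reproduces a desired output $Y$. The mean square error criterion always leads to the conditional mean. The minimum error entropy (MEE) criterion depends on the whole error distribution, and it is much harder to say what it learns.

We consider the model
$$Y=f(X)+N,\qquad Y\in\mathbb R^d. \tag{1}$$
The noise $N$ has a finite second moment. Its conditional law given $X$ is symmetric about the origin and may depend on $X$. Thus $f$ is the conditional mean. All mappings $g$ are assumed to satisfy $\mathbf E|g(X)-f(X)|^2<\infty$, where $|\cdot|$ is the Euclidean norm.

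The Shannon and Rényi entropies of a density $p$, or of a random vector with that density, are
$$H_1(p)=-\int p\log p,\qquad H_\alpha(p)=\frac1{1-\alpha}\log\int p^\alpha\quad(\alpha>1). \tag{2}$$
In practice the error density is replaced by a Parzen estimate. For a Gaussian window of standard deviation $\lambda$, called the smoothing factor, the estimated entropy converges with increasing sample size to
$$J(g)=H_\alpha\big(Y-g(X)+\lambda Z\big), \tag{3}$$
where $Z$ is an independent standard Gaussian vector. For $\alpha=d=1$, this is the Gaussian-window case of the smoothed MEE (SMEE) criterion of Chen and Principe [5]. Adding a constant to $g$ does not change $J$.

Chen and Principe asked how the solution depends on $\lambda$. For scalar outputs they showed that the criterion approaches the error variance criterion as $\lambda\to\infty$. They also showed that $f$ is exactly optimal if the noise is symmetric and bounded by $B$, and $\lambda\ge2B$. This rests on the theorem that symmetric unimodal densities should be aligned in order to minimize the entropy of their mixture [6,7], which also holds for Rényi entropies [8]. In several dimensions these theorems assume rotation invariance, and Otáhal [6] showed by an example that symmetry alone is insufficient. They therefore do not cover Gaussian noise whose correlations vary with the input.

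Other results concern special orders or identical components. For $\alpha=2$ and scalar outputs, consistency was proved for growing $\lambda$ in [9], and for fixed $\lambda$ and two classes of symmetric noise in [10]. For Gaussian noise independent of the input, monotonicity of the entropy follows from [11,12]. Erdogmus and Principe [3] linked the Parzen window to convolution smoothing and suggested that a wide window removes local minima.

In this paper we find the exact amount of smoothing that is needed. Throughout,
$$\alpha\ge1,\qquad m=\max\{2,\lceil\alpha\rceil\}. \tag{4}$$
We call $J$ *radially increasing* if, whenever $g(X)-f(X)$ is not almost surely constant, the function $s\mapsto J(f+s(g-f))$ is continuous on $[0,\infty)$ and has a strictly positive derivative on $(0,\infty)$. In that case, on any convex hypothesis space containing $f$, every stationary point or local minimizer equals $f$ up to a constant.

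Our main result (Theorem 2) concerns conditionally Gaussian noise with covariance at most $\sigma^2I$. For $\lambda>0$, the criterion is radially increasing for every such model, in every dimension, exactly when
$$\lambda\ \ge\ \lambda_\alpha:=\sigma\sqrt{m/\alpha-1}. \tag{5}$$
For each smaller $\lambda$, there is a model in which $f$ is not a local minimizer. In the Shannon case, $\lambda_1=\sigma$.

For integer $\alpha\ge2$, optimality of $f$ follows easily by expanding $p^\alpha$ and applying Prékopa's theorem [13]. The substance of the result lies in the Shannon case and the fractional orders, where no such expansion exists. Our method is to draw several labels from the posterior of one sample, and then transport the conditional law of that sample onto its own reflection.

Section 2 proves the underlying entropy inequality. Section 3 applies it to the SMEE criterion and shows that (5) cannot be improved. Section 4 concludes.

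## 2. Some Basic Properties of Shifted Mixtures

Let $X$ have law $P_X$, and let $U=u(X)\in\mathbb R^d$ satisfy $\mathbf E|U|^2<\infty$. Given $X=x$, let $W$ have density $\rho_x=e^{-V_x}$, jointly measurable in both variables. We assume that each $V_x$ is even and $C^2$, and that for some $0<a\le1$,
$$aI\preceq\nabla^2V_x\preceq I. \tag{6}$$
The density of $U+W$ is
$$p(y)=e^{-V(y)}=\int\rho_x(y-u(x))\,dP_X(x).$$
The letter $C$ denotes finite constants that may change from line to line.

**Property 1:** The function $V$ is $C^2$, and
$$\nabla V(y)=\mathbf E[\nabla V_X(W)\mid U+W=y], \tag{7}$$
$$I-\nabla^2V(y)=\mathbf E[I-\nabla^2V_X(W)\mid U+W=y]+\operatorname{Cov}(\nabla V_X(W)\mid U+W=y). \tag{8}$$
Moreover, $\nabla^2V\preceq I$, $\ 0\le V(y)\le C(1+|y|^2)$, and $|\nabla V(y)|\le C(1+|y|)$.

*Proof:* Evenness gives $\nabla V_x(0)=0$. Together with (6) and $\int\rho_x=1$, this yields $|\nabla V_x(w)|\le|w|$ and
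$$(a/2\pi)^{d/2}e^{-|w|^2/2}\le\rho_x(w)\le(2\pi)^{-d/2}e^{-a|w|^2/2}. \tag{9}$$
Hence $\rho_x$ and its first two derivatives are uniformly bounded. Differentiation under the integral gives (7) and (8), and (8) gives $\nabla^2V\preceq I$. The bounds on $V$ follow from (9) and Jensen's inequality. Finally,
$$0\le V(y-\nabla V(y))\le V(y)-\tfrac12|\nabla V(y)|^2.\qquad\square$$

**Remark 1:** We will use the following continuity fact. Suppose that densities $p_n$ converge pointwise to a density $p$, that their second moments converge to the finite second moment of $p$, and that $-C(1+|y|^2)\le\log p_n(y)\le C$. Then $H_\alpha(p_n)\to H_\alpha(p)$. Indeed, $(1+|y|^2)p_n$ converges in $L^1$ by Scheffé's lemma, and a constant multiple of it dominates both $p_n^\alpha$ and $p_n|\log p_n|$.

Next we define a probability law $Q$ for a tuple $(S,x_1,\dots,x_m)$. Draw $S$ from the density $p^\alpha/\int p^\alpha$. Then draw the labels $x_1,\dots,x_m$ independently from the conditional law of $X$ given $U+W=S$. Write
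$$u_i=u(x_i),\qquad \xi_i=\nabla V_{x_i}(S-u_i),\qquad \xi=\nabla V(S).$$
By (7), $\xi=\mathbf E_Q[\xi_i\mid S]$. Three further facts follow from the definition.

- Each pair $(x_i,S)$ has the bounded density $p(S)^{\alpha-1}/\int p^\alpha$ with respect to the law of $(X,U+W)$. In particular, $S$, $u_i$, $\xi_i$ and $\xi$ are square-integrable.
- The law of $(x_1,\dots,x_m)$ has the same null sets as $P_X^{\otimes m}$.
- Given all the labels, $S$ has a density proportional to $e^{-\Phi}$, where
$$\Phi(y)=\sum_{i=1}^mV_{x_i}(y-u_i)-(m-\alpha)V(y). \tag{10}$$

**Property 2:** The function $h(s)=H_\alpha(sU+W)$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, and
$$h'(1)=\mathbf E_Q\langle u_2-u_1,\xi_1\rangle. \tag{11}$$

*Proof:* Continuity follows from (9) and Remark 1. Since $U$ can be replaced by $sU$, it suffices to prove differentiability at $s=1$.

Let $q_r$ be the density of $U+rW$, and put $k(r)=H_\alpha(q_r)$. Then $h(s)=k(1/s)+d\log s$. Uniformly for $r\in[1/2,2]$, the bounds (9) give $-C(1+|y|^2)\le\log q_r(y)\le C$ and
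$$|\partial_rq_r(y)|\le C\int e^{-a|y-u(x)|^2/10}\,dP_X(x).$$
The right side is integrable against $1+|y|^2$, so we may differentiate under the integral defining $k$. We have
$$\partial_rq_r(y)\big|_{r=1}=-\int\operatorname{div}_y\big[(y-u(x))\rho_x(y-u(x))\big]\,dP_X(x).$$
Integrating by parts for each fixed $x$ gives, for both $\alpha=1$ and $\alpha>1$,
$$k'(1)=\alpha\,\mathbf E_Q\langle S-u_1,\xi\rangle.$$
Similarly, the divergence of $(y-u(x))\rho_x(y-u(x))p(y)^{\alpha-1}$ integrates to zero, so
$$d=\mathbf E_Q\langle S-u_1,\xi_1+(\alpha-1)\xi\rangle.$$
Therefore $h'(1)=d-k'(1)=\mathbf E_Q\langle S-u_1,\xi_1-\xi\rangle$. The labels are conditionally independent and exchangeable, so
$$\mathbf E_Q\langle S-u_1,\xi\rangle=\mathbf E_Q\langle S-u_1,\xi_2\rangle=\mathbf E_Q\langle S-u_2,\xi_1\rangle.$$
This proves (11). $\square$

**Remark 2:** Formula (11) adapts to unequal components the posterior-covariance computation used in [11,12]. For identical log-concave components, its sign follows from the monotonicity of a single gradient. For unequal components that argument is unavailable.

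**Property 3:** For each $i$,
$$\mathbf E_Q[V(2u_i-S)-V(S)]\ge0. \tag{12}$$

*Proof:* Put $V_\pm=V(U\pm W)$. The pair $(V_+,V_-)$ is exchangeable, because $W$ is conditionally symmetric. Up to a positive factor, the left side of (12) equals
$$\mathbf E\big[e^{-(\alpha-1)V_+}(V_--V_+)\big]=\tfrac12\mathbf E\big[(e^{-(\alpha-1)V_+}-e^{-(\alpha-1)V_-})(V_--V_+)\big].$$
The last integrand is nonnegative since $\alpha\ge1$. $\square$

**Property 4:** Let $\nu\propto e^{-\Phi}$ be a probability density on $\mathbb R^d$ with a finite second moment, where $\Phi\in C^1$ and $|\nabla\Phi(y)|\le C(1+|y|)$. There is an exchangeable pair $(S,S^*)$, with both marginals $\nu$, such that
$$\mathbf E\langle\nabla\Phi(S),\,S+S^*-v\rangle\le0\qquad\text{for every }v\in\mathbb R^d. \tag{13}$$

*Proof:* Apply Brenier's theorem [14,15] to $\nu$ and its reflection. There is a unique coupling of $\nu$ with itself that minimizes $\mathbf E|S+S^*|^2$, and it has the form $-S^*=\nabla\varphi(S)$ with $\varphi$ convex. Uniqueness makes the pair exchangeable. Since $\nu>0$ everywhere, $\varphi$ is finite on $\mathbb R^d$.

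McCann's change of variables theorem [16] states that
$$\nu(y)=\nu(-\nabla\varphi(y))\det\nabla^2\varphi(y)$$
almost everywhere, with the Hessian taken in the Aleksandrov sense. Hence
$$\mathbf E\log\det\nabla^2\varphi(S)=\mathbf E[\Phi(S^*)-\Phi(S)]=0.$$
The inequality $\log\det A\le\operatorname{tr}A-d$ now gives $\mathbf E\operatorname{tr}\nabla^2\varphi(S)\ge d$.

The distributional Laplacian of a convex function dominates its Aleksandrov Laplacian. For a smooth compactly supported $\chi\ge0$, we therefore have
$$\int\chi\nu\operatorname{tr}\nabla^2\varphi\le-\int\langle\nabla(\chi\nu),\nabla\varphi\rangle.$$
Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. Both $\nabla\Phi$ and $\nabla\varphi$ lie in $L^2(\nu)$, so we obtain $d\le-\mathbf E\langle\nabla\Phi(S),S^*\rangle$. Ordinary integration by parts gives $\mathbf E\langle\nabla\Phi(S),S\rangle=d$ and $\mathbf E\nabla\Phi(S)=0$. These three relations imply (13). $\square$

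**Remark 3:** Property 4 is the standard tangent inequality for the displacement convexity of entropy [16,17], applied to a density and its reflection. It does not require $\nu$ to be symmetric.

Let $p_s$ be the density of $sU+W$, and define
$$\operatorname{mmse}_\alpha(s)=\frac{\int\operatorname{tr}\operatorname{Cov}(U\mid sU+W=y)\,p_s(y)^\alpha\,dy}{\int p_s^\alpha}.$$
For $\alpha=1$ this is the usual minimum mean square error.

**Theorem 1:** Under the assumptions of this section, suppose that $\theta:=a-1+\alpha/m\ge0$. Then, for all $s>0$,
$$\frac{d}{ds}H_\alpha(sU+W)\ \ge\ \theta\,s\,\operatorname{mmse}_\alpha(s). \tag{14}$$
Unless $U$ is almost surely constant, the derivative is strictly positive, even when $\theta=0$.

*Proof:* Replacing $U$ by $sU$, we may take $s=1$.

Fix the labels $x_1,\dots,x_m$. For almost every choice, the conditional density $\nu\propto e^{-\Phi}$ in (10) has a finite second moment. By Property 1 it satisfies the other assumptions of Property 4. Take the corresponding pair $(S,S^*)$, write $\mathbf E_\nu$ for expectation over it, and set
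$$R=\frac{S-S^*}2,\qquad D_i=\frac{S+S^*}2-u_i.$$
Then $S-u_i=R+D_i$ and $u_j-u_i=D_i-D_j$. Also $\sum_i\xi_i=\nabla\Phi(S)+(m-\alpha)\xi$. Consequently,
$$\sum_{i,j}\langle u_j-u_i,\xi_i\rangle=\sum_i\Big[m\langle D_i,\xi_i\rangle-\langle D_i,\nabla\Phi(S)\rangle-(m-\alpha)\langle D_i,\xi\rangle\Big]. \tag{15}$$
We estimate the three terms in turn.

Exchanging $S$ and $S^*$ fixes $D_i$ and reverses $R$. Since $\nabla V_{x_i}$ is odd, (6) gives
$$\mathbf E_\nu\langle D_i,\xi_i\rangle=\tfrac12\mathbf E_\nu\big\langle D_i,\nabla V_{x_i}(R+D_i)-\nabla V_{x_i}(R-D_i)\big\rangle\ge a\,\mathbf E_\nu|D_i|^2. \tag{16}$$
Property 4 gives
$$\mathbf E_\nu\langle D_i,\nabla\Phi(S)\rangle\le0. \tag{17}$$
Since $S-2D_i=2u_i-S^*$ and $\nabla^2V\preceq I$, Taylor's formula gives
$$\langle D_i,\xi\rangle\le|D_i|^2-\tfrac12\big[V(2u_i-S^*)-V(S)\big]. \tag{18}$$
Insert (16)–(18) into (15), and use that $S^*$ has the same law as $S$. As $ma-(m-\alpha)=m\theta$, we get
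$$\mathbf E_\nu\sum_{i,j}\langle u_j-u_i,\xi_i\rangle\ \ge\ m\theta\sum_i|u_i-\bar u|^2+\frac{m-\alpha}2\sum_i\mathbf E_\nu\big[V(2u_i-S)-V(S)\big]. \tag{19}$$
Here $\bar u$ is the average of the $u_i$, and we used $\sum_i|D_i|^2\ge\sum_i|u_i-\bar u|^2$.

The coupling no longer appears in (19), and we now average over the labels. By Property 2, the left side becomes $m(m-1)h'(1)$. The last term becomes nonnegative by Property 3. Conditional independence of the labels gives
$$\mathbf E_Q\sum_i|u_i-\bar u|^2=(m-1)\operatorname{mmse}_\alpha(1).$$
This proves (14).

For strictness, suppose that $h'(1)=0$. It suffices to show that $u_1=u_2$ almost surely under $Q$, because the law of $(x_1,x_2)$ is equivalent to $P_X^{\otimes2}$. If $\theta>0$, this follows from (14).

If $\theta=0$, then $a<1$ and $m>\alpha$. Equality must hold in (19) for almost every choice of labels. It therefore holds in (16), and almost surely in (18). By continuity of the Hessians,
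$$D_i^{\mathsf T}\nabla^2V_{x_i}(S-u_i)D_i=a|D_i|^2,\qquad D_i^{\mathsf T}\nabla^2V(S)D_i=|D_i|^2. \tag{20}$$
Both terms on the right of (8) are positive semidefinite. Testing (8) on a basis of the kernel of its left side shows that, almost surely under $Q$,
$$\ker\big(I-\nabla^2V(S)\big)\subset\ker\big(I-\nabla^2V_{x_i}(S-u_i)\big).$$
The second identity in (20) puts $D_i$ in the smaller kernel. The first then reads $|D_i|^2=a|D_i|^2$. Thus every $D_i$ vanishes, and $u_1=u_2$. $\square$

**Remark 4:** For $\alpha=1$, the conditional entropy of $sU+W$ given $X$ does not depend on $s$. For $a\ge1/2$, Theorem 1 therefore gives
$$\frac d{ds}I(X;sU+W)\ge\Big(a-\frac12\Big)s\operatorname{mmse}_1(s).$$
This is an analogue of the I–MMSE identity [11] for non-Gaussian, signal-dependent noise. Its constant does not depend on the dimension.

## 3. How Large the Smoothing Factor Must Be

We return to (1)–(3), beginning with a sufficient condition for general symmetric noise.

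**Proposition 1:** Let $\lambda>0$. Suppose that, for some $0\le b<1$ with $b\le\alpha/m$,
$$\operatorname{Cov}(N\mid X=x,\ N+\lambda Z=y)\preceq b\lambda^2I\qquad\text{for all }x,y. \tag{21}$$
Then $J$ is radially increasing. In particular, this holds if $\lambda\ge\lambda_\alpha$ and each conditional noise density is $e^{-|w|^2/(2\sigma^2)}$ times an even log-concave function.

*Proof:* Put $W=Z+N/\lambda$ and $U=(f(X)-g(X))/\lambda$. Then
$$J(f+s(g-f))=H_\alpha(sU+W)+d\log\lambda.$$
Differentiating the Gaussian convolution twice gives
$$\nabla^2V_x(w)=I-\lambda^{-2}\operatorname{Cov}(N\mid X=x,\ W=w).$$
Thus (6) holds with $a=1-b$, and Theorem 1 applies.

In the special case, the posterior of $N$ is strongly log-concave with parameter $\sigma^{-2}+\lambda^{-2}$. The Brascamp–Lieb inequality [18] bounds its covariance by $(\sigma^{-2}+\lambda^{-2})^{-1}I$. This is (21) with $b=\sigma^2/(\sigma^2+\lambda^2)$, and $b\le\alpha/m$ is equivalent to (5). $\square$

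**Remark 5:** Condition (21) does not require unimodal noise. If $|N|\le B$, it holds with $b=B^2/\lambda^2$. The Shannon criterion is then radially increasing, in every dimension, once $\lambda\ge\sqrt2B$. Proposition 3 of [5] gave optimality for $d=1$ and $\lambda\ge2B$.

We now construct models in which $f$ is not optimal. Fix $0<b<1$ and put $a=1-b$. Call a function $F$ on a Euclidean space *admissible* if it is a finite positive combination of functions $\exp(y^{\mathsf T}Ay/2)$ with $0\preceq A\preceq bI$. Then
$$p_F(y)\propto e^{-|y|^2/2}F(y)$$
is a finite mixture of centered Gaussian densities with covariances between $I$ and $I/a$. Sums of admissible functions are admissible, and so are products in disjoint sets of variables.

Write $y=(t,z)$ with $t\in\mathbb R$, and let $\gamma_0$ be the $\mathcal N(0,1/a)$ density. Put $\phi(r)=r\log r$ if $\alpha=1$, and $\phi(r)=r^\alpha$ if $\alpha>1$.

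**Proposition 2:** Let $F$ be admissible. Let $\gamma(t,z)=\gamma_0(t)\gamma_1(z)$, where $\gamma_1$ is an even bounded density with a finite second moment. Suppose that
$$\int\phi'(p_F)\,\partial_t^2\gamma>0. \tag{22}$$
Then, for all small $\varepsilon>0$, the entropy $H_\alpha$ of
$$p_{\varepsilon,s}(t,z)=(1-\varepsilon)p_F(t,z)+\varepsilon\gamma(t-s,z)$$
has a strict local maximum at $s=0$.

*Proof:* Put $\Lambda_\varepsilon(s)=\int\phi'(p_{\varepsilon,0}(t,z))\,\gamma(t-s,z)\,dt\,dz$. We have $|\phi'(p_{\varepsilon,0}(y))|\le C(1+|y|^2)$ uniformly for $\varepsilon\le1/2$. Hence $\Lambda_\varepsilon$ is smooth, and $\Lambda_\varepsilon''(0)$ tends to the integral in (22) as $\varepsilon\to0$. Since $\Lambda_\varepsilon$ is even, it has a strict local minimum at $0$ for small $\varepsilon$. By convexity of $\phi$,
$$\int\phi(p_{\varepsilon,s})-\int\phi(p_{\varepsilon,0})\ge\varepsilon\big[\Lambda_\varepsilon(s)-\Lambda_\varepsilon(0)\big].$$
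The claim follows because $H_\alpha(p)$ is a strictly decreasing function of $\int\phi(p)$. $\square$

**Proposition 3:** Let $\alpha=1$. Let $q$ be an even bounded density on $\mathbb R$ with finite variance, and suppose that $\int e^{cr^2/2}q(r)\,dr=\infty$ for some $0<c<b$. For all large $n$, there is an admissible $F$ satisfying (22) with $\gamma_1=q^{\otimes n}$. If $b>1/2$, one may take $q=\gamma_0$.

*Proof:* The function
$$F_n(t,z)=\frac1{2n}\sum_{i=1}^n\sum_\pm\exp\Big(\tfrac12\big(\sqrt{b-c}\,t\pm\sqrt c\,z_i\big)^2\Big) \tag{23}$$
is admissible. Let $z_1,z_2,\dots$ be independent with density $q$, and put $\eta=\sqrt{c(b-c)}$. Then
$$\frac{F_n(1,z)}{F_n(0,z)}\ge\frac{\sum_{i\le n}e^{cz_i^2/2}\cosh(\eta z_i)}{\sum_{i\le n}e^{cz_i^2/2}}\ge1.$$
The strong law gives $n^{-1}\sum_{i\le n}e^{cz_i^2/2}\to\infty$ almost surely. For any fixed $r$, the terms with $|z_i|\le r$ contribute only $O(n)$ to this sum. The lower limit of the ratio is therefore at least $\cosh(\eta r)$, so the ratio tends to infinity.

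The function $\Psi_n(t)=\mathbf E\log[F_n(t,z)/F_n(0,z)]$ is even, convex and $C^2$, with $\Psi_n(0)=0$ and bounded second derivative. By Fatou's lemma, $\Psi_n(1)\to\infty$. Integration by parts gives
$$\int\phi'(p_{F_n})\,\partial_t^2\gamma=-1+\int\Psi_n''\gamma_0\ \ge\ -1+2\gamma_0(1)\Psi_n'(1)\ \ge\ -1+2\gamma_0(1)\Psi_n(1).$$
This is positive for large $n$. For the last assertion, take $c=a<b$. $\square$

**Remark 6:** A variance bound cannot replace (21), even for log-concave noise. Given any $\lambda,\sigma>0$, rescale so that $\lambda=1$ and set $b=\sigma^2/(1+\sigma^2)$. Let $q$ be the convolution of a Laplace density of variance $\sigma^2$ with the standard Gaussian density. Propositions 2 and 3 then give a model in which $f$ is not a local minimizer of the Shannon criterion. All its conditional noise laws are symmetric and log-concave, with covariance at most $\sigma^2I$.

For fractional orders, the construction (23) has to be iterated.

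**Proposition 4:** Let $\alpha>1$ be a non-integer, and let $b>\alpha/m$. In some dimension, there is an admissible $F$ satisfying (22) with $\gamma$ equal to the $\mathcal N(0,I/a)$ density.

*Proof:* For $1\le j\le m-1$, put
$$\beta_j=\alpha-j,\qquad\tau_j=\alpha-jb,\qquad L_jF(t)=\int F(t,z)^{\beta_j}e^{-\tau_j|z|^2/2}\,dz.$$
We have $\tau_j>b\beta_j>0$ and $F(y)\le Ce^{b|y|^2/2}$, so $L_jF(t)\le Ce^{b\beta_jt^2/2}$. The function $L_jF$ is even, and it is log-convex by Hölder's inequality.

We need a simple observation. A positive, even, log-convex function $\ell$ satisfies $\ell(t+1)/\ell(t)\ge\ell(1)/\ell(0)$ for $t\ge0$. Hence any probability measure $\omega(dt)\propto\ell(t)e^{-\kappa t^2/2}dt$ with $\kappa>0$ satisfies
$$\omega([-r,r])\le e^{\kappa(r+1)^2/2}\,\frac{\ell(0)}{\ell(1)}\qquad(r>0). \tag{24}$$

We claim that, for each $j$,
$$\sup_F\frac{L_jF(1)}{L_jF(0)}=\infty, \tag{25}$$
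where $F$ ranges over admissible functions in all dimensions. We prove this by downward induction.

(1) *The case $j=m-1$.* Here $0<\beta_j<1$, and $\tau_j<b$ because $\alpha<mb$. Use (23) with $0<c<\tau_j$, and let the $z_i$ be independent $\mathcal N(0,1/\tau_j)$ variables. By the law of large numbers in $L^1$,
$$F_n(t,z)\longrightarrow(1-c/\tau_j)^{-1/2}\exp\Big(\frac{(b-c)t^2}{2(1-c/\tau_j)}\Big).$$
The moments of order $\beta_j$ converge as well, so
$$\frac{L_jF_n(1)}{L_jF_n(0)}\longrightarrow\exp\Big(\frac{\beta_j(b-c)}{2(1-c/\tau_j)}\Big).$$
Letting $c\uparrow\tau_j$ proves (25).

(2) *From $j+1$ to $j$.* Now $\beta_j>1$. Let $G(v)$ be admissible, with $v=(r,z)$ and $r\in\mathbb R$. Define the admissible functions
$$K(t,v)=\exp\Big(\frac b4(t+r)^2+\frac b2|z|^2\Big),\qquad\widetilde F_n(t,v_1,\dots,v_n)=\frac1n\sum_{i=1}^nK(t,v_i)\prod_{l\ne i}G(v_l).$$
Let $\mu$ be the probability measure with density proportional to $G(v)^{\beta_j}e^{-\tau_j|v|^2/2}$. Up to a factor independent of $t$,
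$$L_j\widetilde F_n(t)=\mathbf E_{\mu^{\otimes n}}\Big[\Big(\frac1n\sum_{i=1}^n\frac{K(t,v_i)}{G(v_i)}\Big)^{\beta_j}\Big].$$
Since $b\beta_j<\tau_j$, the summands lie in $L^{\beta_j}(\mu)$. By the law of large numbers in that space, the expectation tends to $(\mathbf E_\mu[K(t,\cdot)/G])^{\beta_j}$.

Using $\beta_j-1=\beta_{j+1}$ and $\tau_j-b=\tau_{j+1}$, we find
$$\mathbf E_\mu[K(t,\cdot)/G]\ \propto\ \int e^{b(t+r)^2/4-\tau_jr^2/2}\,L_{j+1}G(r)\,dr.$$
Therefore
$$\frac{L_j\widetilde F_n(1)}{L_j\widetilde F_n(0)}\longrightarrow\Big(e^{b/4}\int\cosh(br/2)\,\omega(dr)\Big)^{\beta_j},\qquad\omega(dr)\propto L_{j+1}G(r)\,e^{-(\tau_j-b/2)r^2/2}dr.$$
By the induction hypothesis and (24), we can choose $G$ so that $\omega$ gives arbitrarily small mass to any given bounded interval. The limit can thus be made arbitrarily large, which proves (25).

Finally, $a+\alpha-1=\tau_1$ and $\partial_t^2\gamma=(a^2t^2-a)\gamma$. The integral in (22) is therefore a positive multiple of
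$$\int(a^2t^2-a)\,L_1F(t)\,e^{-\tau_1t^2/2}\,dt.$$
By (24) and (25) with $j=1$, this is positive for a suitable $F$. $\square$

We can now state the main result. It also allows a lower bound on the noise covariance, and so includes the unsmoothed criterion.

**Theorem 2:** Let $\alpha\ge1$, $0\le\sigma_0\le\sigma$ and $\lambda\ge0$, with $\sigma_0+\lambda>0$. Consider all models (1), in all output dimensions, such that
$$N\mid X=x\ \sim\ \mathcal N(0,\Sigma(x)),\qquad\sigma_0^2I\preceq\Sigma(x)\preceq\sigma^2I.$$

(i) The criterion $J$ is radially increasing in every such model if
$$\frac{\sigma^2-\sigma_0^2}{\sigma^2+\lambda^2}\le\frac\alpha m. \tag{26}$$

(ii) If (26) fails, there is such a model, with finitely many input values, and a mapping $u$ for which $s\mapsto J(f+su)$ has a strict local maximum at $0$. Moreover, $J(f)-\inf_gJ(g)$ is unbounded over the class of models.

For $\sigma_0=0$, condition (26) is exactly $\lambda\ge\lambda_\alpha$.

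*Proof:* Rescale so that $\sigma_0^2+\lambda^2=1$. Put $a=1/(\sigma^2+\lambda^2)$ and $b=1-a$, so that $b$ is the left side of (26). The possible conditional covariances of $W=N+\lambda Z$ are exactly the matrices between $I$ and $I/a$. Thus (6) holds, and Theorem 1 gives (i).

Suppose that $b>\alpha/m$. Since $b<1$, either $\alpha=1$ or $\alpha$ is not an integer. Proposition 3 or 4 gives an admissible $F$ satisfying (22), with $\gamma$ the $\mathcal N(0,I/a)$ density. Let $X$ label the Gaussian components of the mixture $p_{\varepsilon,0}$ in Proposition 2, and obtain $\Sigma(x)$ by subtracting $\lambda^2I$ from their covariances. Let $u=(-1,0,\dots,0)$ on the label of $\gamma$, and $u=0$ elsewhere. Then $J(f+su)=H_\alpha(p_{\varepsilon,s})$, which proves the first assertion of (ii).

A product of $k$ independent copies of this model belongs to the same class. Entropy is additive on products, so the gain over $f$ is multiplied by $k$. $\square$

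**Remark 7:** Take $\alpha=1$ and $\lambda=0$, and make a linear change of coordinates. For $\Sigma_0\succ0$, Theorem 2 says that aligning the means minimizes the entropy of every Gaussian mixture with square-integrable means and covariances between $\Sigma_0$ and $2\Sigma_0$. Equivalently, subtracting the conditional mean cannot increase the information that the output carries about the input. If 2 is replaced by any larger constant, it can increase that information by an arbitrary amount in high dimension.

**Remark 8:** The critical factor is not monotone in the order. It vanishes at each integer $k\ge2$, but tends to $\sigma/\sqrt k$ as $\alpha\downarrow k$. Thus the behavior of the quadratic criterion does not carry over, uniformly in the dimension, even to slightly larger orders.

The same threshold governs learning from samples.

**Proposition 5:** Fix $\lambda>0$. Let $\mathcal H$ contain $f$, and suppose that $\{g-f:g\in\mathcal H\}$ is a set of bounded mappings that is compact in the uniform norm. Given $n$ independent observations, let $\hat g_n$ minimize over $\mathcal H$ the entropy $H_\alpha$ of the Gaussian Parzen estimate of the error density. If $J$ is radially increasing, then almost surely
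$$\min_{c\in\mathbb R^d}\int|\hat g_n-f-c|^2\,dP_X\longrightarrow0. \tag{27}$$
In the model of Theorem 2(ii), with $\mathcal H=\{f+su:|s|\le1\}$, the left side of (27) almost surely has a positive lower limit.

*Proof:* Almost surely, the empirical law of $Y-g(X)$ converges to its true law in quadratic Wasserstein distance, for all $g$ in a countable dense subset of $\mathcal H$. Both laws are 1-Lipschitz functions of $g$, so the convergence is uniform on $\mathcal H$.

After Gaussian convolution, Wasserstein convergence implies the hypotheses of Remark 1, the lower bound on the densities coming from Jensen's inequality. Hence, whenever $g_n\to g$, the empirical criterion at $g_n$ tends to $J(g)$. Every limit point of $\hat g_n$ therefore minimizes $J$ on $\mathcal H$.

In the first case, every minimizer equals $f$ up to a constant. In the second case, no minimizer does. Both conclusions follow by compactness. $\square$

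## 4. Conclusions

The classical explanation of why entropy minimization recovers the conditional mean is that unimodal components should be aligned. For vector outputs this explanation requires isotropy. We have shown that enough Gaussian smoothing can take its place. For conditionally Gaussian noise with covariance at most $\sigma^2I$, the smoothing needed in all dimensions is exactly $\sigma$ for Shannon entropy, and $\sigma\sqrt{\lceil\alpha\rceil/\alpha-1}$ for Rényi entropy of order $\alpha>1$.

For positive smoothing at or above this value, the population criterion has no spurious stationary points. Empirical minimization over a compact class containing $f$ is then consistent up to a constant, with the smoothing factor held fixed. Below this value, both optimality and consistency can fail.

The threshold is a worst case over dimensions, and its value in a given dimension $d\ge2$ remains open. Orders $\alpha<1$, for which the inequality in Property 3 reverses, are also not covered.
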